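\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,natbib,mathtools}
\usepackage[margin=1.3in]{geometry}

\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ha}{\hat a}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obj}{\textnormal{obj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\textnormal{prox}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Exact recovery of support vectors from the coefficients of a high-dimensional Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the soft-margin Support Vector Machine (SVM) is trained on $n$ Gaussian points in dimension $p\sim\delta n$, a positive fraction of the points lie exactly on the margin boundary. We ask whether these points can be found from the $p$ fitted coefficients, with no other access to the data. If the features are real numbers, no estimate of their span improves on a random guess. If the features are rounded to any finite number $b\geq 15\log_2p$ of binary digits before training, the opposite is true. We prove that, with probability tending to one, (1) for almost every penalty, a polynomial-time algorithm computes the exact affine hull of these points from the coefficients alone, (2) the same holds for the maximum margin classifier when $\delta>1$, and for a penalty stored like the features if the objective value is also known, (3) the points themselves are determined exactly, up to sign, and can be listed in time exponential in their number, and (4) order $pb$ digits of each coefficient are sufficient, and for a fixed penalty necessary. The algorithm rests on a congruence: modulo $1$, a small multiple of the projection onto the span of these points is a rank-one matrix built from the coefficients.
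\end{abstract}

\section{Introduction}\label{sec:intro}
The behavior of the Support Vector Machine on Gaussian data is now known precisely when the dimension $p$ is proportional to the sample size $n$ (see for example \citet{huang,liu,kammoun}). Two predictions of \citet{liu} motivate this paper. The first is that the coefficients $\ha(j)$ look like a multiple of the signal plus independent Gaussian noise, which suggests that they retain nothing about individual data points. The second is that a positive fraction of the data points lie exactly on the margin boundary, so that $\ha$ solves a large linear system whose rows are data points. We show that when the data have finitely many digits, this system can be recovered from its solution.

Reconstruction of training data from a fitted model has been studied widely since \citet{haim} recovered margin points of neural networks in experiments. For linear models, the guarantees known to us use side information: all the other records \citep{balle}, all the other attributes \citep{krs}, or a second fit with one record deleted \citep{bertran}. Without such information, \citet{iurada} treat random feature models with many more than $np$ parameters. Their theorems start from the span of the training features, and the passage from the weights to this span is supported numerically; \citet{tansley} give recovery guarantees for wide models. In the other direction, \citet{refael} show that, without a prior on the data, the optimality conditions of a two-layer network admit infinitely many training sets. In comparison, we use one linear model with $p$ parameters, the decoder knows about the data only the grid on which they are stored, and we compute the span exactly. We are not aware of an earlier result of this kind.

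Our problem is related to the hidden lattice problem \citep{ns,nw}, in which a lattice is to be found from one of its vectors modulo an integer. For a lattice of rank proportional to $p$, the conditions of \citet{nw} for polynomial-time lattice reduction require a modulus with at least order $p^2$ digits. Our modulus has only order $p\log p$ digits when the features have order $\log p$ digits, and we use a congruence in place of lattice reduction. The congruence is a form of the classical fact that a bilinear form on a cyclic group is determined by its value at a generator. For matrix inverses this fact appears in the outer product adjoint formula of \citet{storjohann}, and \citet{egv} use the near cyclicity of the cokernel of a random integer matrix. Our main task is to prove that the group attached to the rows \emph{selected by the SVM} is nearly cyclic, and that \emph{the SVM solution} nearly generates it. The separate treatment of small and large primes follows the idea of the sieve of \citet{ekedahl}.

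\subsection{Problem formulation}
We use the model of \citet{liu}. The pairs $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d., with $y_i\in\{+1,-1\}$ and
\[x_i\sim N(0,I_p),\qquad \Prob(y_i=1\mid x_i)=\ell\brac{\frac{a_0^Tx_i}{\sqrt p}},\qquad \norm{a_0}^2=p,\]
and $p/n\rightarrow\delta\in(0,\infty)$. We assume that $\ell$ is a fixed function of bounded variation and that $\max_ja_0(j)^2=o(p/\log p)$. This covers the global null, the logistic model and the indicator model, with a typical $a_0$.

Before training, each feature is rounded to the nearest multiple of $1/Q$, where $Q=Q(p)$ is any integer with
\[Q\geq p^{15}.\]
Write $\tilde x_i$ for the stored vector and $z_i=Qy_i\tilde x_i\in\Z^p$. For a penalty $\lambda>0$, let
\[\ha=\arg\min_a\ \frac1n\brac{\sum_{i=1}^n\brac{1-\frac{y_i\tilde x_i^Ta}{\sqrt p}}_++\lambda\norm{a}^2},\]
and let $\obj_n$ be the minimum value. The points on the margin boundary and the points violating the margin are indexed by
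\[E=\{i:y_i\tilde x_i^T\ha=\sqrt p\},\qquad L=\{i:y_i\tilde x_i^T\ha<\sqrt p\}.\]
Let $n_b=|E|$, and let $P$ be the orthogonal projection onto the span of $\{\tilde x_i:i\in E\}$. An observer knows $n,p,Q,\lambda$ and sees $\ha$, possibly together with $\obj_n$. We ask:
\begin{itemize}
\item[1] Can the observer compute $n_b$ and $P$?
\item[2] Can the observer find the points on the margin boundary themselves?
\item[3] How many digits of $\ha$ are needed?
\end{itemize}
Section~\ref{sec:real} treats unrounded features, Section~\ref{sec:rounded} contains the main results, and Section~\ref{sec:example} works through an example. All proofs are in the appendix.

\subsection{Notations}
An event holds w.h.p.\ if its probability tends to one. Constants may depend on $\delta$, $\ell$ and a fixed $\lambda$, but not on $Q$. Polynomial time means polynomial in $p$ and $\log Q$. For numbers, vectors or matrices, $X\equiv Y$ with no modulus means that $X-Y$ has integer entries. The vector of ones is $\one$. We write $V$ for a variable distributed as $y_1a_0^Tx_1/\sqrt p$, and $Z$ for an independent standard normal variable.

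\section{The SVM with unrounded features}\label{sec:real}
In this section $\tilde x_i=x_i$ and $\lambda>0$ is fixed. With $W=\alpha V+\sigma Z$ and $\beta=\min\{1,(1-W)_+/\gamma\}$, consider the following equations in $\alpha\in\R$ and $\gamma,\sigma>0$:
\begin{equation}\label{eq:liu}
(1-2\lambda\gamma)\delta=\Prob(1-\gamma<W<1),\qquad \sigma^2\delta=\gamma^2\,\E\beta^2,\qquad 2\lambda\delta\alpha=\E V\beta .
\end{equation}
These are the equations of \citet{liu}, with the minimization over $\alpha$ written as a stationarity condition.

\begin{proposition}\label{prop:count}
The system \eqref{eq:liu} has a solution $(\alpha_*,\gamma_*,\sigma_*)$, and in probability
\[\frac{n_b}{p}\rightarrow\rho_*:=1-2\lambda\gamma_*\in(0,1).\]
Moreover $L\neq\emptyset$ w.h.p.
\end{proposition}

\noindent This formula was derived heuristically by \citet{liu}. We need it as a tool and include a proof by the standard Gaussian comparison method, for which we claim no novelty.

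\begin{result}\label{res:real}
Let $p\geq3$, and let $\hat P$ be any orthogonal projection computed from $\ha$, $\obj_n$ and $a_0$. Then
\[\left|\E\tr(\hat PP)-\frac1p\,\E\big[\tr\hat P\,\tr P\big]\right|\leq4.\]
\end{result}

\noindent The second term is the overlap achieved by a uniformly random projection of the same rank as $\hat P$. Together with Proposition~\ref{prop:count}, this shows that $\E\norm{\hat P-P}_F^2$ is of order $p$ for every estimator, even one that sees all the digits of $\ha$.

\section{The SVM with rounded features}\label{sec:rounded}
We now return to rounded features and consider three settings.
\begin{itemize}
\item[(I)] Only $\ha$ is released. The penalty $\lambda$ is fixed, and there is a $\kappa>0$ such that $|u+v/\lambda|\geq(1+|v|)^{-\kappa}$ for all integers $(u,v)\neq(0,0)$. This holds for almost every $\lambda$ and for every algebraic irrational, such as $10^{-1/2}$.
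\item[(II)] Both $\ha$ and $\obj_n$ are released. The penalty $\lambda$ is fixed and $2\lambda pQ^2$ is an integer, as happens when $\lambda$ is a multiple of $1/Q$.
\item[(III)] Only $\ha$ is released. Here $\delta>1$ and $\ha$ is the maximum margin solution, that is, the shortest $a$ with $y_i\tilde x_i^Ta\geq\sqrt p$ for all $i$.
\end{itemize}
In (II) and (III) put $\kappa=0$.

Write $k=n_b$. Let $A\in\Z^{k\times p}$ have rows $z_i$, $i\in E$, and put $G=AA^T$, $s=\sum_{i\in L}z_i$ and $c=2\lambda pQ^2$. We will see that $G$ is invertible w.h.p., so that $P=A^TG^{-1}A$. By the optimality conditions, $c\ha/(Q\sqrt p)-s$ is a linear combination of the rows of $A$. Since $A\ha/(Q\sqrt p)=\one$, this gives
\begin{equation}\label{eq:kkt}
\frac{\ha}{Q\sqrt p}=A^TG^{-1}\one+\frac1c(I-P)s,
\end{equation}
where the last term is absent in (III). Define
\begin{align*}
&\text{in (I) and (III):}&&w=A^TG^{-1}\one,&&\tau=\norm{w}^2,&&r=\one;\\
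&\text{in (II):}&&w=c\ha/(Q\sqrt p),&&\tau=2cn\,\obj_n,&&r=c\one-As.
\end{align*}
The pair $(w,\tau)$ is rational and is determined by the release. In (I) this is because \eqref{eq:kkt} splits in only one way into a rational vector and a rational vector divided by $\lambda$. In all three settings $r\in\Z^k$ and
\begin{equation}\label{eq:wtau}
w\equiv A^TG^{-1}r,\qquad \tau\equiv r^TG^{-1}r .
\end{equation}
Indeed, in (II) we have $w-s=A^TG^{-1}r$ and $\tau=\norm{w}^2-2s^Tw+2c|L|\equiv\norm{w-s}^2$.

Let $M=K!$ be the largest factorial with $M^2\leq\log p$. The decoder has four steps.
\begin{enumerate}
\item Compute the rational numbers $w(1),\dots,w(p),\tau$ exactly from the released digits.
\item Use Euclid's algorithm to find $t\in\Z^p$ with $\tau t\equiv Mw$, and form $Y=Mwt^T$.
\item Reduce each entry of $Y-Y_{11}I$ modulo $1$ to $(-\frac12,\frac12]$ and divide by $M^2$. Call the result $P_0$.
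\item Output the idempotent matrix of the form $P_0+xI$, $x\in\R$.
\end{enumerate}

\begin{result}\label{res:span}
In each of the settings (I)--(III), suppose that the released numbers, and $1/\lambda$ in (I), are given with absolute error at most $2^{-B}$, where
\[B=\lceil7(1+\kappa)\,p\log_2Q\rceil .\]
Then the decoder runs in polynomial time, and w.h.p.\ its output is exactly $P$. Moreover, for some constant $\epsilon>0$, we have $\epsilon p\leq n_b\leq(1-\epsilon)p$ w.h.p. In (I) and (II), $n_b/p\rightarrow\rho_*$ in probability.
\end{result}

\begin{result}\label{res:points}
In each of the settings (I)--(III), w.h.p.
\[\big\{z\in\Z^p:\ Pz=z,\ 0<\norm{z}^2\leq\tfrac32pQ^2\big\}=\{\pm z_i:i\in E\}.\]
Consequently, w.h.p.\ all the points $y_i\tilde x_i$, $i\in E$, can be computed exactly from the release of Result~\ref{res:span}, in time $2^{O(n_b)}$ times a polynomial.
\end{result}

\begin{result}\label{res:digits}
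In (I) or (II), fix $\eta\in(0,1)$ and suppose that $\ha$ and $\obj_n$ are rounded to multiples of $2^{-B}$, where
\[0\leq B\leq(1-\eta)(1-2\lambda\gamma_*)\,p\log_2Q .\]
Then every estimator, efficient or not, equals $P$ with probability tending to zero.
\end{result}

\noindent The SVM depends on the data only through the products $y_i\tilde x_i$, so Result~\ref{res:points} recovers all that can be recovered about these points. The projection alone already has the following consequences.

\begin{corollary}\label{cor:complete}
Let $J$ be a set of features chosen independently of the data. W.h.p.\ the observer of Result~\ref{res:span} can compute in polynomial time the number $n_b$ and the affine hull of $\{y_i\tilde x_i:i\in E\}$. If $|J|\geq n_b$, the observer can also compute every feature of any point on the margin boundary from its features in $J$.
\end{corollary}

\noindent Thus $p$ coefficients reveal a subspace with about $\rho_*(1-\rho_*)p^2$ degrees of freedom. The reason is that $P_{jl}$ modulo $1$ depends only on the classes of columns $j$ and $l$ of $A$ in the finite group $\Z^k/G\Z^k$. If $r$ generates this group, then $P$ is a rank-one matrix modulo $1$. No information is lost by working modulo $1$, since the entries of a projection are small. In general $r$ generates a slightly smaller subgroup, and the factor $M$ makes up for the difference. We comment on two special cases and on the limits of the results.

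\paragraph{The maximum margin case} Write $w=v/D$ and $\norm{w}^2=e/D$, where $D=\det G$, so that $v$ and $e$ are integral. If $\one$ generates $\Z^k/G\Z^k$ and $e$ is invertible modulo $D$, the decoder amounts to the formula
\[DP\equiv e^{-1}vv^T\pmod D.\]

\paragraph{The fine rounding case} The results hold for arbitrarily large $Q$, while Result~\ref{res:real} describes $Q=\infty$. Finer rounding therefore does not remove the information from $\ha$. By Results~\ref{res:span} and~\ref{res:digits}, it only increases the number of digits that must be read, which is of order $n_b\log Q$.

\paragraph{Limitations} Our results concern the exact optimizer, or a very accurate approximation to it. By Result~\ref{res:digits}, exact recovery from ordinary floating-point output is impossible for large $p$. We have not optimized the exponent $15$, and the proof does not cover a fixed alphabet such as $\{+1,-1\}$. We do not know whether the individual points can be listed in polynomial time, or whether $\obj_n$ is needed in (II).

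\section{A numerical example}\label{sec:example}
The following instance of (II) lies outside our asymptotic assumptions but can be checked by hand. Take $n=p=4$, $Q=1$ and $\lambda=1$, so that $c=8$, and
\[z_1=(3,1,-2,1),\quad z_2=(1,-2,1,4),\quad z_3=(1,1,1,-1),\quad z_4=(2,1,3,1).\]
Then $E=\{1,2\}$, $L=\{3\}$ and $4\ha=z_3+\frac{118}{321}z_1+\frac{159}{321}z_2$. The observer sees
\[\ha=\tfrac1{1284}(834,121,244,433),\qquad \obj_n=\tfrac{3293}{10272}.\]
Hence $w=\frac1{321}(834,121,244,433)$ and $\tau=\frac{6586}{321}\equiv\frac{166}{321}$. With $M=1$, Step 2 gives $t=(-111,22,-14,-38)$, and the decoder returns
\[\frac1{321}\begin{pmatrix}195&51&-120&87\\51&94&-89&-104\\-120&-89&115&37\\87&-104&37&238\end{pmatrix}\equiv wt^T.\]
This is the projection onto the span of $z_1$ and $z_2$. The shortest nonzero integer vectors in its range are $\pm z_1$ and $\pm z_2$.

\begin{thebibliography}{99}
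\small
\bibitem[Balle et~al.(2022)]{balle} B.~Balle, G.~Cherubin and J.~Hayes. Reconstructing training data with informed adversaries. arXiv:2201.04845, 2022.
\bibitem[Bertran et~al.(2024)]{bertran} M.~Bertran et al. Reconstruction attacks on machine unlearning: simple models are vulnerable. arXiv:2405.20272, 2024.
\bibitem[Eberly et~al.(2000)]{egv} W.~Eberly, M.~Giesbrecht and G.~Villard. On computing the determinant and Smith form of an integer matrix. \emph{FOCS}, 2000.
\bibitem[Ekedahl(1991)]{ekedahl} T.~Ekedahl. An infinite version of the Chinese remainder theorem. \emph{Comment. Math. Univ. St. Pauli}, 40, 1991.
\bibitem[Gordon(1988)]{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem[Haim et~al.(2022)]{haim} N.~Haim, G.~Vardi, G.~Yehudai, O.~Shamir and M.~Irani. Reconstructing training data from trained neural networks. arXiv:2206.07758, 2022.
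\bibitem[Halko et~al.(2011)]{hmt} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem[Huang(2017)]{huang} H.~Huang. Asymptotic behavior of support vector machine for spiked population model. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem[Iurada et~al.(2025)]{iurada} L.~Iurada, S.~Bombari, T.~Tommasi and M.~Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
\bibitem[Kammoun and Alouini(2020)]{kammoun} A.~Kammoun and M.-S.~Alouini. On the precise error analysis of support vector machines. arXiv:2003.12972, 2020.
\bibitem[Kasiviswanathan et~al.(2012)]{krs} S.~Kasiviswanathan, M.~Rudelson and A.~Smith. The power of linear reconstruction attacks. arXiv:1210.2381, 2012.
\bibitem[Lenstra(1983)]{lenstra} H.~W.~Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8, 1983.
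\bibitem[Liu(2019)]{liu} H.~Liu. Exact high-dimensional asymptotics for Support Vector Machine. arXiv:1905.05125, 2019.
\bibitem[Meckes(2019)]{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Micciancio and Voulgaris(2013)]{mv} D.~Micciancio and P.~Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. \emph{SIAM J. Comput.}, 42, 2013.
\bibitem[Nguyen and Stern(1999)]{ns} P.~Nguyen and J.~Stern. The hardness of the hidden subset sum problem and its cryptographic implications. \emph{CRYPTO}, 1999.
\bibitem[Notarnicola and Wiese(2021)]{nw} L.~Notarnicola and G.~Wiese. The hidden lattice problem. arXiv:2111.05436, 2021.
\bibitem[Refael et~al.(2025)]{refael} Y.~Refael, G.~Smorodinsky, O.~Lindenbaum and I.~Safran. No prior, no leakage: revisiting reconstruction attacks in trained neural networks. arXiv:2509.21296, 2025.
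\bibitem[Storjohann(2015)]{storjohann} A.~Storjohann. On the complexity of inverting integer and polynomial matrices. \emph{Comput. Complexity}, 24, 2015.
\bibitem[Tansley et~al.(2026)]{tansley} E.~Tansley, R.~Makhlouf, E.~Massart and C.~Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
\bibitem[Thrampoulidis et~al.(2015)]{toh} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\end{thebibliography}

\appendix

\section{Proofs of the results in Section~\ref{sec:real} and Section~\ref{sec:rounded}}
Let $\theta=a_0/\sqrt p$, and let $\Xi$ be the matrix with unrounded rows $\xi_i=y_ix_i$. The rows are independent, with density
\[f(\xi)=\phi_p(\xi)\,\tilde\ell(\theta^T\xi),\qquad \tilde\ell(t)=\ell(t)+1-\ell(-t)\in[0,2],\]
where $\phi_p$ is the standard normal density. Hence $\Xi=\mathbf V\theta^T+H$, where $\mathbf V$ consists of independent copies of $V$, and $H$ is independent of $\mathbf V$ and has standard Gaussian rows in $\theta^\perp\cong\R^{p-1}$. In particular, the law of $\Xi$ is invariant under orthogonal maps fixing $\theta$, and $\norm{\Xi}=O(\sqrt p)$ w.h.p. We often use the variable $u=a/\sqrt p$.

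\subsection{Unrounded features}
\begin{proof}[Proof of Proposition~\ref{prop:count}]
\emph{Existence.} For $\alpha\in\R$, $\sigma\geq0$ and a $[0,1]$-valued function $\beta$ of $(V,Z)$, let
\[D(\alpha,\sigma,\beta)=\E\beta(1-\alpha V-\sigma Z)-\sigma\sqrt{\delta\,\E\beta^2}+\lambda\delta(\alpha^2+\sigma^2).\]
This is convex and coercive in $(\alpha,\sigma)$. It is concave and weakly upper semicontinuous in $\beta$, which ranges over a weakly compact convex subset of $L^2$. So there is a saddle point $(\alpha_*,\sigma_*,\beta_*)$, with value $D_*$, and
\[2\lambda\delta\alpha_*=\E V\beta_*,\qquad 2\lambda\delta\sigma_*=\Big(\E Z\beta_*+\sqrt{\delta\,\E\beta_*^2}\Big)_+ .\]
If $\sigma_*=0$, then $\beta_*$ is the indicator of $\{\alpha_*V<1\}$ and $\E Z\beta_*=0$. This forces $\beta_*=0$, then $\alpha_*=0$, and then $\beta_*=1$, a contradiction. Thus $\sigma_*>0$ and $\beta_*\neq0$. Put $\gamma_*=\sigma_*(\delta/\E\beta_*^2)^{1/2}$ and $W=\alpha_*V+\sigma_*Z$. Maximality in $\beta$ gives $\beta_*=\min\{1,(1-W)_+/\gamma_*\}$. By Gaussian integration by parts, $\E Z\beta_*=-\sigma_*\pi_*/\gamma_*$, where $\pi_*=\Prob(1-\gamma_*<W<1)>0$. Therefore $\pi_*=\delta(1-2\lambda\gamma_*)$, which proves \eqref{eq:liu} and $\rho_*\in(0,1)$. Note also that
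\[D(\alpha,\sigma,\beta_*)=D_*+\lambda\delta\Delta^2,\qquad \Delta^2=(\alpha-\alpha_*)^2+(\sigma-\sigma_*)^2.\]

\emph{Comparison.} Let $g\in\R^n$ and $h\in\R^{p-1}$ be independent standard Gaussian vectors. Gordon's inequality \citep{gordon,toh} states that, for compact index sets and continuous $\psi$,
\[\Prob\Big(\min_x\max_\beta\{\beta^THx+\psi\}<t\Big)\leq2\,\Prob\Big(\min_x\max_\beta\{\norm{x}g^T\beta+\norm{\beta}h^Tx+\psi\}\leq t\Big).\]
Either optimization may include further variables that enter only through $\psi$. We apply this conditionally on $\mathbf V$, with $u=\alpha\theta+x$, $x\perp\theta$ and $\sigma=\norm{x}$. On $\R^n$ write $\avg{m,m'}=m^Tm'/n$ and $\norm{m}_n^2=\avg{m,m}$. Put
\[b_i=\beta_*(V_i,g_i),\qquad m_*=\alpha_*\mathbf V+\sigma_*g+\gamma_*b.\]
Then $m_{*i}=1$ if $0<b_i<1$, while almost surely $m_{*i}<1$ if $b_i=1$ and $m_{*i}>1$ if $b_i=0$. Since $\obj_n\leq1$, the optimal $u$ and $m=\Xi u$ w.h.p.\ satisfy $\norm{u},\norm{m}_n\leq R$ for a constant $R>|\alpha_*|+\sigma_*$, and we impose these bounds. Error terms $o(1)$ are uniform and hold in probability.

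\emph{Primal bound.} The objective at $u$ equals, for $m=\Xi u$,
\[\max_{\norm{\beta}_n\leq2}\Big\{\frac1n\sum_i(1-m_i)_++\frac{\lambda p}n\norm{u}^2+\avg{\beta,m-\Xi u}\Big\}.\]
Treat $m$ as a free variable and let $e=m-\alpha\mathbf V-\sigma g$. In the comparison problem, the maximum of the last term is at least $2(\norm{e}_n-\sigma\sqrt\delta)_+-o(1)$. We use $(1-m_i)_+\geq b_i(1-m_i)$, the inequality $2t_+\geq\norm{b}_n(t+|t|)$, and the law of large numbers. The comparison objective is then at least
\[D_*+\lambda\delta\Delta^2+\big(\norm{b}_n\norm{e}_n-\avg{b,e}\big)+\norm{b}_n\big|\norm{e}_n-\sigma\sqrt\delta\big|-o(1).\]
The three middle terms are nonnegative, so $\obj_n\geq D_*-o(1)$. If all three are small, then $e$ is close to $\gamma_*b$ and $m$ is close to $m_*$. Fix $\eta>0$. Let $\mathcal M$ be the closed set of vectors that have at least $(\pi_*+\eta)n$ coordinates equal to $1$, or no coordinate below $1$. W.h.p.\ the $\norm{\cdot}_n$-distance from $m_*$ to $\mathcal M$ is bounded below. So for some $\eta'>0$, w.h.p.\ the objective is at least $D_*+\eta'$ whenever $\Xi u\in\mathcal M$.

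\emph{Dual bound.} There is a dual solution $\hat\beta\in[0,1]^n$ with
\[\obj_n=\min_{\norm{u}\leq R}\Big\{\avg{\hat\beta,\one-\Xi u}+\frac{\lambda p}n\norm{u}^2\Big\},\]
and $0<\hat\beta_i<1$ implies $i\in E$. Apply Gordon's inequality to the negative of the maximum of this expression over $\beta$, with the roles of $x$ and $\beta$ exchanged. Choose $\alpha=\alpha_*$ and $x$ of length $\sigma_*$ along $\pm h$. The comparison objective at $\beta$ is then at most
\begin{multline*}
\avg{\beta,\one-\alpha_*\mathbf V-\sigma_*g}-\gamma_*\norm{b}_n\norm{\beta}_n+\lambda\delta(\alpha_*^2+\sigma_*^2)+o(1)\\
=D_*-\gamma_*\big(\norm{b}_n\norm{\beta}_n-\avg{b,\beta}\big)-\frac1n\sum_i|b_i-\beta_i|\,|1-m_{*i}|+o(1).
\end{multline*}
Hence $\obj_n\rightarrow D_*$, and so w.h.p.\ the optimal $\Xi u$ is not in $\mathcal M$. This gives $n_b<(\pi_*+\eta)n$ and $L\neq\emptyset$. If the first subtracted term is small, then $\beta$ is close to a multiple of $b$. If the second is also small, the multiple is close to $1$, because $\E(1-\gamma_*-W)_+>0$. W.h.p.\ $b$ is at distance bounded below from the closed set of $\beta\in[0,1]^n$ with at most $(\pi_*-\eta)n$ coordinates in $(0,1)$. So w.h.p.\ $\hat\beta$ is not in this set, and $n_b>(\pi_*-\eta)n$.
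\end{proof}

\begin{proof}[Proof of Result~\ref{res:real}]
Under orthogonal maps fixing $\theta$, the law of $\Xi$ and the value $\obj_n$ are invariant, while $\ha$ and $P$ are equivariant. Thus, given $(\ha,\obj_n)$, the law of $P$ is invariant under the orthogonal maps fixing $\theta$ and $\ha$. Let $\Pi$ project onto the span of these two vectors, of dimension $d\leq2$. Averaging over these maps replaces $P-(\tr P/p)I$ by
\[\Pi\Big(P-\frac{\tr P}{p}I\Big)\Pi+\frac{d\tr P/p-\tr(\Pi P)}{p-d}\,(I-\Pi).\]
Each of the two terms has trace norm at most $2$, and $\norm{\hat P}\leq1$.
\end{proof}

\subsection{The congruence}
\begin{lemma}\label{lem:cong}
Let $A\in\Z^{k\times p}$ have rank $k$, let $r\in\Z^k$, and let $(w,\tau)$ satisfy \eqref{eq:wtau}. Suppose that
\begin{equation}\label{eq:gen}
M\Z^k\subset G\Z^k+\Z r .
\end{equation}
Then $\tau t\equiv Mw$ has a solution $t\in\Z^p$, and every solution satisfies $Mwt^T\equiv M^2P$.
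\end{lemma}
\begin{proof}
By \eqref{eq:gen}, $MA=GX+rt_0^T$ for an integer matrix $X$ and some $t_0\in\Z^p$. Multiplying on the left by $A^TG^{-1}$ and by $r^TG^{-1}$ gives
\[MP\equiv wt_0^T,\qquad Mw\equiv\tau t_0 .\]
So $t_0$ is a solution. For any other solution $t$, the vector $\tau(t-t_0)$ is integral, and therefore $Mw(t-t_0)^T\equiv t_0\,\tau(t-t_0)^T\equiv0$. Hence $Mwt^T\equiv Mwt_0^T\equiv M^2P$.
\end{proof}

\subsection{The geometry of the margin boundary}
In setting (III) we work with the soft-margin problem at $\lambda=p^{-2}$; Lemma~\ref{lem:geom} shows that w.h.p.\ it has the same solution. Thus $\lambda\geq p^{-2}$ in all settings.

Let $N=\lfloor Q^{1/3}\rfloor\geq p^5$. Divide the integers into blocks of $N$ consecutive values. Put two real $n\times p$ matrices in the same \emph{cell} if, after multiplication by $Q$ and rounding, corresponding entries lie in the same block. A cell is a cube of side $N/Q\leq p^{-10}$, and almost surely the cell of $\Xi$ contains the matrix with rows $z_i/Q$. The next lemma says that the SVM selects its margin points without regard to the last digits of the data.

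\begin{lemma}\label{lem:cell}
(a) W.h.p.\ all data matrices in the cell of $\Xi$ have the same sets $E$ and $L$, and have rows of norm at most $2\sqrt p$. (b) Resampling $\Xi$ uniformly in its cell changes its law by $o(1)$ in total variation.
\end{lemma}
\begin{proof}
(a) The bound on the norms is a chi-square tail bound. With $\nu=1/(2\lambda p)\leq p/2$, the solution $\hat u$ minimizes $\frac12\norm{u}^2+\nu\sum_i(1-\xi_i^Tu)_+$. For $\iota\in\{0,1\}$, let $u^{i,\iota}$ be the minimizer when the $i$th hinge is replaced by $\iota(1-\xi_i^Tu)$, and let $m^{i,\iota}=\xi_i^Tu^{i,\iota}$. If two strictly convex functions agree on an open half-space containing the minimizer of one of them, they have the same minimizer. Hence, for every data matrix,
\[\xi_i^T\hat u>1\iff m^{i,0}>1,\qquad \xi_i^T\hat u<1\iff m^{i,1}<1 .\]

Condition on the rows other than $i$, and let $F$ be $\nu$ times the sum of their hinges. Write $\xi_i=\varrho\omega$ with $\norm{\omega}=1$. Then $m^{i,\iota}/\varrho=\omega^T\prox_F(\iota\nu\varrho\omega)$ is nondecreasing in $\varrho$, because a proximal map is monotone. So for fixed $\omega$, the values of $\log\varrho$ with $|m^{i,\iota}-1|\leq p^{-2}$ lie in an interval of length $O(p^{-2})$. Under $\phi_p$, the variable $\log\varrho$ is independent of $\omega$ and has density $O(\sqrt p)$. Since $f\leq2\phi_p$, a union bound shows that all the $|m^{i,\iota}-1|$ exceed $p^{-2}$ with probability $1-O(p^{-1/2})$.

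It remains to bound the variation of $m^{i,\iota}$ over the cell. Comparison with $u=0$ gives $\frac12\norm{u^{i,\iota}}^2\leq\nu n+2\nu\sqrt p\norm{u^{i,\iota}}$, so $\norm{u^{i,\iota}}=O(p^{3/2})$ throughout the cell. On a ball of this radius, the objectives of two matrices in the cell differ by $O(\nu n\cdot p^{-10}\sqrt p\cdot p^{3/2})=O(p^{-6})$. By strong convexity their minimizers differ by $O(p^{-3})$. Thus $m^{i,\iota}$ varies by $O(p^{-5/2})$, and the sign of $m^{i,\iota}-1$ is constant on the cell.

(b) As $\tilde\ell$ is bounded and of bounded variation, $\norm{f(\cdot+te_j)-f}_{L^1}=O(|t|)$. So averaging one of the $np$ coordinates over its interval of length $N/Q$ changes the density of $\Xi$ by $O(N/Q)$ in $L^1$. These averaging operators are contractions of $L^1$, so their product changes it by $O(npN/Q)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:geom}
There is a constant $\epsilon>0$ such that the following hold w.h.p.
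\begin{itemize}
\item[(a)] $\epsilon p\leq k\leq(1-\epsilon)p$. In (I) and (II), $k/p=\rho_*+o(1)$ and $L\neq\emptyset$. In (III), $L=\emptyset$, so the solution at $\lambda=p^{-2}$ is the maximum margin solution.
\item[(b)] $\norm{A^Tv}\geq\epsilon Q\sqrt p\,\norm{v}$ for all $v\in\R^k$.
\item[(c)] All entries of $P-P_{11}I$ are uniformly $o(1/\log p)$.
\end{itemize}
\end{lemma}
\begin{proof}
We start with a bound that is uniform over subsets of rows. Fix $\eta\in(0,1)$ and let $k_0=\min\{n,\lfloor(1-\eta)p\rfloor\}$. By \citet[Proposition A.3]{hmt}, a standard Gaussian $k_0\times(p-1)$ matrix has least singular value at most $t\sqrt p$ with probability at most $(\mathrm e\,tp/(p-k_0))^{p-k_0}$. For a small constant $t=t(\eta)$ this is below $4^{-n}$. Since $\norm{\Xi^Tv}\geq\norm{H^Tv}$, a union bound gives w.h.p.
\begin{equation}\label{eq:smin}
\norm{\Xi^Tv}\geq t\sqrt p\,\norm{v}\quad\text{for all $v$ with at most $(1-\eta)p$ nonzero entries.}
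\end{equation}

(a) By Lemma~\ref{lem:cell} we may compute $E$ and $L$ from $\Xi$, so (I) and (II) follow from Proposition~\ref{prop:count}. In (III), $n\leq(1-\eta)p$ for some $\eta>0$, and \eqref{eq:smin} holds for all $v$. The maximum margin solution for $\Xi$ is $u=\sum_{i\in E}\beta_i\xi_i$, where $E$ is its margin set and $\beta_i\geq0$. With $\Xi_E$ the matrix of these rows,
\[\sum_i\beta_i=\norm{u}^2=\one^T(\Xi_E\Xi_E^T)^{-1}\one\leq\frac{k}{t^2p}=O(1).\]
So every $\beta_i$ is below $\nu=p/2$, and $u$ satisfies the soft-margin optimality conditions with $L=\emptyset$. Also $n\leq\norm{\Xi u}^2=O(k)$. A soft-margin solution with $L=\emptyset$ is the shortest feasible vector, which gives the last claim for the stored data.

(b) This follows from \eqref{eq:smin} and $\norm{A/Q-\Xi_E}\leq p/Q$.

(c) Let $P^\circ$ project onto the row space of $\Xi_E$. It has the same rank as $P$, so
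\[\norm{P-P^\circ}=\norm{(I-P)P^\circ}\leq\frac{\norm{A/Q-\Xi_E}}{t\sqrt p}=O(p^{-1}).\]
With $E$ computed from $\Xi$, the matrix $P^\circ$ has the same law as $UP^\circ U^T$, where $U$ is an independent Haar rotation of $\theta^\perp$. Given $P^\circ$, the mean of the latter is $\chi I+(\chi'-\chi)\theta\theta^T$ for some $\chi,\chi'\in[0,1]$. Each entry is a $2$-Lipschitz function of $U$ in the Frobenius norm, so it deviates from its mean by more than $x$ with probability at most $2\exp(-c_1px^2)$, for an absolute constant $c_1>0$ \citep[Theorem 5.17]{meckes}. Hence w.h.p.\ all entries of $P^\circ-\chi I$ are bounded by $\max_j\theta(j)^2+O(\sqrt{\log p/p})=o(1/\log p)$.
\end{proof}

\subsection{The solution nearly generates the group}
\begin{lemma}\label{lem:arith}
Let $2\leq k\leq(1-\epsilon)p$. Let the entries of $A\in\Z^{k\times p}$ and $s\in\Z^p$ be independent, each uniform on some $N$ consecutive integers, and suppose that the rows $z_1,\dots,z_k$ of $A$ always have norm at most $2Q\sqrt p$. Let $r=\one$, or let $r=c\one-As$ for an integer $c$. Then with probability $1-o(1)$, uniformly over these choices, the first $k$ columns of $A$ are linearly independent, $A$ has rank $k$ modulo every prime, and \eqref{eq:gen} holds.
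\end{lemma}
\begin{proof}
Let $\Gamma=\Z^k/(G\Z^k+\Z r)$, a finite group when $A$ has rank $k$. Condition \eqref{eq:gen} says that $M\Gamma=0$. Put $T=N/p^2$, so that $T\geq p^3$ and, for large $p$, $T\geq Q^{1/6}$. Call a prime $q$ \emph{large} if $q>T$. By Hadamard's inequality, every determinant below is at most $Q^{3p}$ in absolute value. If it is nonzero, it therefore has at most $18p$ large prime factors. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $z$ is uniform on a product of integer intervals of sizes $N_l$, and $y\neq0$ modulo $q$, then $y^Tz$ takes any given residue with probability at most $1/q+\max_l1/N_l$.
\item[(F2)] Over a field, border a square matrix $C$ by a column $b$, a row $b'^T$ and a corner entry. If $C$ is invertible, the result has corank at most one. If $C$ has corank one, with left and right null vectors $v$ and $v'$, and if $v^Tb\neq0$ and $b'^Tv'\neq0$, the result is invertible.
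\end{itemize}

\emph{Step 1: the rank of $A$ at large primes.} Let $C_j$ be the leading $j\times j$ block of $A$. Since $\det C_j$ is affine in the corner entry with slope $\det C_{j-1}$, all these determinants are nonzero except with probability $k/N$. Given $C_j$ with $\det C_j\neq0$, consider the at most $18p$ large primes modulo which it has corank one. By (F1), the conditions on the new border in (F2) hold at all of them except with probability $O(p/T)$. For $j=k$ there is no new row, and we impose only the condition on column $k+1$. The total failure probability is $O(p^2/T)=O(1/p)$. Outside this event, induction on $j$ shows that every $C_j$ has corank at most one modulo every large prime. The condition on column $k+1$ then shows that $A$ has rank $k$ modulo every large prime.

\emph{Step 2: the Gram matrix at large primes.} Let $A'=UA$ have rows $z_2-z_1,\dots,z_k-z_1,z_1$. The matrix $U$ is unimodular and $U\one=e_k$. Let $A_j'$ consist of the first $j$ rows of $A'$, and let $G_j=A_j'A_j'^T$. Condition on $A_j'$ and suppose that it has rank $j$ modulo every large prime, so that $\det G_j\neq0$. Let $q$ be a large prime at which $G_j$ has corank one, with null vector $v$. Then $y=A_j'^Tv$ is nonzero modulo $q$. By (F2), $G_{j+1}$ is invertible modulo $q$ unless row $j+1$ of $A'$ is orthogonal to $y$.

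For $j\leq k-2$, condition also on $z_1$. By (F1), this exception occurs at some such $q$ with probability $O(p/T)$. For $j=k-1$, the new row is $z_1$. Given the differences $z_i-z_1$, it is uniform on a product of intervals of random sizes $N_1,\dots,N_p$. Column $l$ of $A$ is uniform on a discrete cube of $N^k$ points, which is covered by $N^k-(N-1)^k$ lines parallel to $\one$, and $N_l$ is the number of points on the line containing this column. Thus
\[\E\frac1{N_l}=\frac{N^k-(N-1)^k}{N^k}\leq\frac kN .\]
By (F1), the exception has probability at most $18p(1/T+pk/N)=O(p/T)$. Using Step 1 and induction on $j$, we conclude that with probability $1-O(1/p)$, modulo every large prime, each $G_j$ has corank at most one and no two consecutive $G_j$ are singular.

\emph{Step 3: large primes do not divide $|\Gamma|$.} If $q$ divides $|\Gamma|$, there is a nonzero $v$ modulo $q$ with $Gv=0$ and $v^Tr=0$. Suppose that $r=\one$, and write $v=U^Tv'$. Then $G_kv'=0$ and $v'(k)=0$, so $G_{k-1}$ and $G_k$ are both singular, contrary to Step 2. Suppose that $r=c\one-As$, and condition on an $A$ satisfying Steps 1 and 2. At each of the at most $18p$ large primes dividing $\det G$, the null vector $v$ is unique up to scaling and $A^Tv\neq0$. By (F1), the equation $(A^Tv)^Ts=c\,v^T\one$ holds at one of these primes with probability $O(p/T)$.

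\emph{Step 4: small primes.} Let $q\leq T$, and let $d$ be the smallest power of $q$ that does not divide $M=K!$. Then $\max(q,K)\leq d\leq\max(q,KM)\leq T$. There are at most $p^2$ entries in $A$ and $s$, and each takes a given residue modulo $d$ with probability at most $(1+p^{-2})/d$. At the cost of a factor $3$ in probabilities, we may therefore take them to be uniform modulo $d$. A union bound over null vectors shows that $A$ has rank below $k$ modulo $q$ with probability at most $q^{k-p}$.

Suppose that $A$ has rank $k$ modulo $q$, but $M$ does not annihilate the $q$-part of $\Gamma$. Then $\Gamma$ maps onto $\Z/d\Z$. So there is a $v\in(\Z/d\Z)^k$ with an invertible coordinate such that $Gv=0$ and $v^Tr=0$. Scale $v$ so that its first invertible coordinate, say $i_0$, equals $1$. There are at least $d/2$ units modulo $d$. Hence there are at most $2d^{k-1}$ such normalized vectors, and at most $2d^{k-2}$ of them satisfy $v^T\one=0$.

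Fix one of them. The vector $y=A^Tv$ is uniform and independent of $s$ and of the rows $z_i$, $i\neq i_0$. On the event under consideration $y\neq0$ modulo $q$, and $Gv=Ay=0$ gives
\[y^Ty=0,\qquad z_i^Ty=0\quad(i\neq i_0).\]
The first equation holds modulo $q$ with probability at most $2/q$. Given $y\neq0$ modulo $q$, the others hold with probability $d^{-(k-1)}$. If $r=c\one-As$, the equation $v^Tr=0$ prescribes $y^Ts$ and contributes a further factor $1/d$. If $r=\one$, the same factor comes from the count of vectors. In both cases the union bound gives $4/(qd)$. Summing over $q$, the failure probability in this step is at most
\[3\sum_{q\geq2}\brac{q^{-\epsilon p}+\frac4{q\max(q,K)}},\]
which tends to zero because $K\rightarrow\infty$.
\end{proof}

\subsection{Rounded features}
\begin{proof}[Proof of Result~\ref{res:span}]
The claims about $n_b$ are Lemma~\ref{lem:geom}(a). Call a cell good if it satisfies Lemma~\ref{lem:cell}(a) and its sets $E,L$ satisfy Lemma~\ref{lem:geom}(a). The cell of $\Xi$ is good w.h.p. Under the uniform law on a good cell, $E$ and $L$ are deterministic, and the entries of the $z_i$ are independent and uniform on blocks of $N$ integers. In (II), condition further on all rows in $L$ but one; then $s$ is uniform on a product of intervals of size $N$ and is independent of $A$. So Lemma~\ref{lem:arith} applies. By Lemma~\ref{lem:cell}(b), its conclusions hold w.h.p.\ for the actual data. We assume them and those of Lemma~\ref{lem:geom}, and go through the decoder.

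\emph{Step 1.} Let $R=Q^{3p}$, and note that $\det G\leq(4pQ^2)^p\leq R$. In (II) and (III), the denominators of $w$ and $\tau$ divide $\det G$. The release gives $w$, and in (II) also $\tau$, with error $O(Q^32^{-B})<1/(2R^2)$. Continued fractions recover them exactly.

In (I), let $\zeta=\ha(j)/(Q\sqrt p)$ and $\mu=1/\lambda$. By \eqref{eq:kkt}, $U_0\zeta=U_1+U_2\mu$ for the integers
\[U_0=2pQ^2\det G,\qquad U_1=U_0\,w(j),\qquad U_2=\det G\cdot\big((I-P)s\big)(j).\]
They are bounded by $R$, since $\norm{w}\leq1$ by Lemma~\ref{lem:geom}(b) and $\norm{s}\leq2nQ\sqrt p$. We have rational approximations $\tilde\zeta,\tilde\mu$ with error at most $2^{-B}$. Integer programming in three variables takes polynomial time \citep{lenstra}. We use it to find integers $U_0'\geq1$, $U_1'$, $U_2'$, bounded by $R$, with $|U_0'\tilde\zeta-U_1'-U_2'\tilde\mu|\leq2R2^{-B}$; the triple $(U_0,U_1,U_2)$ is feasible. Then
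\[\big|(U_0'U_1-U_0U_1')+(U_0'U_2-U_0U_2')\mu\big|\leq4R^22^{-B}<(1+2R^2)^{-\kappa}.\]
By the assumption on $\lambda$, both brackets vanish. Hence $w(j)=U_1'/U_0'$.

\emph{Steps 2--4.} By Lemma~\ref{lem:cong}, the vector $t$ exists and $Y\equiv M^2P$. By Lemma~\ref{lem:geom}(c) and $M^2\leq\log p$, the entries of $M^2(P-P_{11}I)$ lie in $(-\frac12,\frac12)$. Hence $P_0=P-P_{11}I$. Since $0<k<p$, the matrices $P_0$ and $I$ are linearly independent. Idempotence of $P_0+xI$ means $P_0^2=(1-2x)P_0+(x-x^2)I$. So $x=P_{11}$ is the only solution, and it is found by expanding $P_0^2$ in terms of $P_0$ and $I$. All numbers involved have polynomially many digits.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:points}]
Since $A$ has rank $k$ modulo every prime, the integer vectors in the range of $P$ are exactly the vectors $A^Tv$ with $v\in\Z^k$. Gaussian tail bounds show that w.h.p.\ the matrix $(z_i^Tz_l/(pQ^2))_{i,l\leq n}$ differs from the identity by $o(1)$, uniformly over its entries. In particular each $\pm z_i$, $i\in E$, belongs to the set in the statement. Conversely, if $\norm{A^Tv}^2\leq\frac32pQ^2$, then $\norm{v}_1\leq\norm{v}^2\leq3/(2\epsilon^2)$ by Lemma~\ref{lem:geom}(b). Therefore $\norm{A^Tv}^2/(pQ^2)=\norm{v}^2+o(1)$, which forces $\norm{v}^2\leq1$.

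A basis of the lattice $\{z\in\Z^p:Pz=z\}$ is computed from $P$ in polynomial time by the Hermite normal form. For a lattice of rank $k$, the algorithm of \citet{mv} finds $k$ linearly independent vectors of the smallest possible maximal length, in time $2^{O(k)}$ times a polynomial. By the above these are the $z_i$, $i\in E$, up to sign. The signs are fixed by $z_i^T\ha>0$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:digits}]
We may assume that the estimator is deterministic. Since $\obj_n\leq1$ and $\norm{\ha}^2\leq n/\lambda$, the number of possible releases, and so of possible outputs, is at most
\[\big(O(\sqrt p)\,2^B\big)^{p+1}\leq Q^{(1-\eta+o(1))\rho_*p^2}.\]
Let $\mathcal E$ be the event that the identity in Result~\ref{res:points} holds and $\tr P=n_b\geq(1-\eta/2)\rho_*p$. It holds w.h.p. Fix a projection $\hat P$ of rank $k\geq(1-\eta/2)\rho_*p$. On $\mathcal E\cap\{P=\hat P\}$, there are $k$ distinct pairs $\pm z$, determined by $\hat P$, each of which contains one of $z_1,\dots,z_n$. A row takes any given value with probability at most $2(2\pi)^{-p/2}Q^{-p}$. For large $p$, this event therefore has probability at most
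\[\big(4n(2\pi)^{-p/2}Q^{-p}\big)^k\leq Q^{-(1-\eta/2)\rho_*p^2}.\]
A union bound over the possible outputs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The points $y_i\tilde x_i$, $i\in E$, are linearly independent and satisfy $x^T\ha=\sqrt p$. So $n_b=\tr P$, and their affine hull is $\{x:Px=x,\ x^T\ha=\sqrt p\}$. Order the features so that $J$ comes first. By Lemma~\ref{lem:arith}, applied as in the proof of Result~\ref{res:span}, w.h.p.\ the first $n_b$ columns of $A$ are linearly independent. If $|J|\geq n_b$, the linear system $Px=x$ then has at most one solution with prescribed values on $J$.
\end{proof}

\end{document}
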